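# Admissible kernels for the large deviations of kernel estimators of the multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a kernel admissible if no kernel with the same asymptotic bias gives the Nadaraya–Watson estimator a larger large deviations rate function in all regression models. We determine all admissible kernels. They are the nonnegative kernels with homothetic ellipsoidal level sets whose squared radius $\rho(k)$ at height $k$ is such that $-\rho'$ is the two-sided Laplace transform of a positive measure. The uniform, Epanechnikov, biweight, tricube and Gaussian kernels are thus admissible, whereas the triangular and Laplace kernels are not. The rate function of an inadmissible kernel can be improved by a factor larger than one that does not depend on the model. At equal bias, the semi-recursive estimator is always beaten in this way by a Nadaraya–Watson estimator, and we compute the best factor valid for all kernels.

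**AMS Subj. Classification:** 62G08, 60F10, 62C15

**Key words and phrases:** Nadaraya–Watson estimator; Recursive kernel estimator; Large deviations principle; Admissibility; Exponentially convex function

## 1 Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R^q$ with density $f$ and $\mathbb E\|Y\|<\infty$. Write $g$ for the density of $X$, $m(x)=\int yf(x,y)\,dy$, and $r=m/g$ for the regression function. This paper determines which kernel estimators of $r(x)$ cannot be improved at the large deviations scale by a change of kernel.

Recall that $(Z_n)$ satisfies a large deviations principle (LDP) with speed $(\nu_n)$ and lower semicontinuous rate function $J$ if, for every Borel set $A$, all limit points of $-\nu_n^{-1}\log\mathbb P[Z_n\in A]$ lie between the infimum of $J$ over the closure of $A$ and its infimum over the interior of $A$.

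Given a kernel $K$ and bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, the Nadaraya–Watson estimator is $r_n(x)=m_n(x)/g_n(x)$, or $0$ if $g_n(x)=0$, where
$$
\big(m_n(x),g_n(x)\big)=\frac1{nh_n^d}\sum_{i=1}^n(Y_i,1)\,K\Big(\frac{x-X_i}{h_n}\Big).
$$
Its large deviations were obtained in the univariate case by Louani [11] and Joutard [9], and in the multivariate case by Mokkadem, Pelletier and Thiam [13]. Louani and Ould Maouloud [12] treat functional covariates. These works compute the rate function $J_K$, at speed $(nh_n^d)$, of a given kernel. Our first aim is to compare kernels by means of $J_K$.

A normalization is needed, since dilating $K$ by a factor $\sigma$ multiplies $J_K$ by $\sigma^d$ at the expense of the bias. Set $C(K)=\int zz^TK(z)\,dz$. If $K$ is centred and $m,g$ have bounded continuous second derivatives, the linear part $(m_n-rg_n)/g$ of $r_n-r$ has expectation
$$
\frac{h_n^2}{2g(x)}\sum_{i,j}C(K)_{ij}\big[\partial_{ij}m(x)-r(x)\partial_{ij}g(x)\big]+o(h_n^2). \tag{1}
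$$
We therefore ask: *for which $K$ is there no kernel with the same matrix $C(K)$ and a larger rate function in every model?*

At the moderate deviations scale the rate function is proportional to $1/\int K^2$ (see [13]). The question is then Epanechnikov's problem [5], which has a single solution once positivity is imposed. At the large deviations scale the answer is an infinite-dimensional family, and positivity is part of the conclusion. We prove that $K$ cannot be improved if and only if it is nonnegative, its level sets $\{K>k\}$ are ellipsoids $\{z^TC(K)^{-1}z<\rho(k)\}$, and
$$
-\rho'(k)=\int_{\mathbb R}e^{tk}\,\mu(dt),\qquad 0<k<\|K\|_\infty, \tag{2}
$$
for some positive measure $\mu$, possibly zero. The uniform kernel corresponds to $\mu=0$, the Epanechnikov kernel to a mass at $0$, and the Gaussian kernel to a multiple of Lebesgue measure on $(-\infty,0)$.

The closest earlier result we know is due to Cline [3]. He proved that a kernel is admissible for the mean integrated squared error of the density estimator exactly when its Fourier transform takes values in $[0,1]$. The two notions differ sharply. The triangular and Laplace kernels are admissible in Cline's sense and not in ours, and the reverse holds for the uniform and Epanechnikov kernels. A different large deviations criterion, of minimax type, was studied by Korostelev [10].

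The semi-recursive estimator $\tilde r_n(x)$ is defined like $r_n(x)$, from the pair
$$
\frac1n\sum_{i=1}^n\frac{(Y_i,1)}{h_i^d}\,K\Big(\frac{x-X_i}{h_i}\Big),\qquad h_i=h_1i^{-a}.
$$
It is shown in [13] that, for the same kernel and bandwidths, its moderate deviations rate function is $1+ad$ times that of $r_n(x)$. Its bias is also larger, and recursion is known to have a cost in mean squared error; see Hall and Patil [7] for densities. Our second aim is to compare the two large deviations rate functions at equal bias. We show that some Nadaraya–Watson estimator always wins, in all models and at all deviation levels, by a factor of at least
$$
c_{a,d}=(1-2a)^{-d/2}\Big(1-\frac{2ad}{d+2}\Big)^{(d+2)/2}>1, \tag{3}
$$
and that this constant is sharp.

Section 2 contains the statements and Section 3 the proofs.

## 2 Assumptions and Main Results

The integers $d,q\ge1$ and the point $x$ are fixed. The notation is as follows.

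- $\lambda$ is Lebesgue measure and $\omega$ is the volume of the unit ball of $\mathbb R^d$. Kernels that agree almost everywhere are identified.
- $\mathbb E_x$ is the expectation when $Y$ has density $f(x,\cdot)/g(x)$.
- $L_K(t)=\int_{\mathbb R^d}(e^{tK(z)}-1)\,dz$ for $t\in\mathbb R$.

### 2.1 Admissible kernels for the Nadaraya–Watson estimator

A *kernel* is a function satisfying (A1), and a *model* is a density $f$ satisfying (A2).

**(A1)** $K:\mathbb R^d\to\mathbb R$ is bounded and vanishes at infinity, $\int(1+\|z\|^2)|K|<\infty$, $\int K=1$ and $\int zK=0$.

**(A2)** For each $u\in\mathbb R^q$, the function $t\mapsto\int e^{\langle u,y\rangle}f(t,y)\,dy$ is bounded. It is continuous at $x$, uniformly for $u$ in compact sets. Moreover $f(x,y)>0$ for all $y$.

We use the LDP of [13] in the following form.

**Proposition 1.** *For every kernel and every model, $(r_n(x))$ satisfies an LDP with speed $(nh_n^d)$ and rate function*
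$$
J_K(s)=-g(x)\min_{u\in\mathbb R^q}\mathbb E_x\,L_K(\langle u,Y-s\rangle). \tag{4}
$$
*This function is finite, and it is positive for $s\ne r(x)$.*

Although the minimizer in (4) depends on the kernel and on the model, comparison in all models reduces to one inequality on the real line.

**Theorem 1 (Comparison of rate functions).** *Let $K,K'$ be kernels and $c>0$. Then $J_{K'}\ge cJ_K$ on $\mathbb R^q$ in every model if and only if*
$$
L_{K'}(ct)\le c\,L_K(t)\qquad\text{for all }t\in\mathbb R. \tag{5}
$$

We say that $K'$ *dominates* $K$ if $C(K')=C(K)$ and $J_{K'}\ge J_K$ in every model, with strict inequality at some point in some model. A kernel is *admissible* if no kernel dominates it.

A nonnegative kernel is *elliptical* if, for each $k\in(0,\|K\|_\infty)$, the set $\{K>k\}$ coincides up to a null set with $\{z^TC(K)^{-1}z<\rho(k)\}$ for some number $\rho(k)$.

**Theorem 2 (Characterization of the admissible kernels).** *A kernel is admissible if and only if it is nonnegative and elliptical, and $\rho$ is differentiable and satisfies (2) for some positive measure $\mu$ on $\mathbb R$, possibly zero or infinite.*

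To measure how much a kernel can be improved, set
$$
\gamma(K)=\sup\{c>0:\ \text{some kernel }K'\text{ with }C(K')=C(K)\text{ has }J_{K'}\ge cJ_K\text{ in every model}\}.
$$

**Theorem 3 (Best improvement of a kernel).**

*(i) If $K\ge0$, then $\gamma(K)$ is finite and is attained by exactly one kernel $K^\sharp$, which is admissible. The kernel $K$ is admissible if and only if $\gamma(K)=1$.*

*(ii) If $\lambda(K<0)>0$, then $\gamma(K)=\infty$. This remains true if $K'$ is required to share with $K$ all moments up to a given order, provided these moments exist.*

**Comments.**

1. Expanding (5) at $t=0$ gives $c\int K'^2\le\int K^2$. Replacing $K$ by $K^\sharp$ therefore also improves the asymptotic variance and the moderate deviations rate by a factor of at least $\gamma(K)$.
2. Part (ii) is the analogue of a known degeneracy of the variance problem for signed kernels, usually removed by restricting the sign changes (see [6]). Unlike in that problem, a signed kernel can never dominate a nonnegative one.
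3. The kernel $K^\sharp$ is obtained from a strictly convex minimization problem (Proposition 4). We do not have a closed form for it in general.

In the next statement, normalizing constants are omitted and $\alpha,\beta>0$.

**Corollary 1.**

*(i) The kernel $(1-\|z\|^\alpha)_+^\beta$ is admissible if and only if $\alpha\ge2$ and $\beta\ge1$.*

*(ii) The kernel $\exp(-\|z\|^\alpha)$ is admissible if and only if $\alpha\ge2$.*

*(iii) The uniform kernel on a ball and the Student kernels $(1+\|z\|^2)^{-\beta}$, $\beta>1+d/2$, are admissible. A Gaussian kernel truncated to a ball is not.*

**Example 1: Classical kernels.** The Epanechnikov, biweight, triweight, tricube and Gaussian kernels are admissible. The triangular and Laplace kernels ($\alpha=1$) are not.

**Example 2: The cube.** For the uniform kernel on a cube, formula (10) below gives $\gamma(K)=\omega\,((d+2)/12)^{d/2}$. This equals $\pi/3$ for $d=2$ and grows exponentially with $d$.

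The next proposition interprets the measure $\mu$.

**Proposition 2.** *Let $q=1$. Fix a model, a point $s\ne r(x)$ and a positive definite matrix $C$. Among nonnegative kernels with $C(K)=C$, exactly one maximizes $J_K(s)$. It is elliptical and compactly supported, and $-\rho'(k)$ is proportional to $\mathbb E_x[(Y-s)^2e^{uk(Y-s)}]$ for some $u\neq0$. In particular, it is never the Epanechnikov kernel.*

### 2.2 Inadmissibility of the semi-recursive estimator

We add an assumption on the bandwidths.

**(A3)** $h_n=h_1n^{-a}$ with $0<a<\min\{1/2,1/d\}$.

Since $n^{-1}\sum_{i\le n}h_i^2\sim h_n^2/(1-2a)$, the expansion (1) holds for $\tilde r_n$ with $C(K)/(1-2a)$ in place of $C(K)$. Set
$$
\tilde L_{a,K}(t)=\int_0^1\tau^{-ad}L_K(\tau^{ad}t)\,d\tau .
$$

**Proposition 3.** *Under (A3), Proposition 1 holds for $(\tilde r_n(x))$, with the rate function $\tilde J_{a,K}$ obtained by putting $\tilde L_{a,K}$ in (4). Theorem 1 remains true if either estimator is semi-recursive, with the corresponding function $\tilde L$ in (5).*

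Let $\tilde\gamma_a(K)$ be the supremum of the $c>0$ for which some kernel $K'$ with $C(K')=C(K)/(1-2a)$ satisfies $J_{K'}\ge c\tilde J_{a,K}$ in every model. The two estimators compared here have the same speed and the same asymptotic bias.

**Theorem 4 (Cost of recursion at equal bias).** *Under (A3), with $c_{a,d}$ defined in (3),*
$$
\inf_K\tilde\gamma_a(K)=c_{a,d}>1,
$$
*where the infimum is over all kernels. If $K\ge0$, the supremum $\tilde\gamma_a(K)$ is attained by exactly one kernel, which is admissible.*

The obvious competitor is the dilated kernel $K_a(z)=(1-2a)^{d/2}K(\sqrt{1-2a}\,z)$. For compactly supported kernels it suffices only in low dimension.

**Corollary 2.** *Assume (A3) and $K\ge0$.*

*(i) In every model, $J_K\le\tilde J_{a,K}\le J_K/(1-ad)$. There is no $c>1$ such that $\tilde J_{a,K}\ge cJ_K$ in every model.*

*(ii) If $K$ has compact support, then $J_{K_a}\ge\tilde J_{a,K}$ in every model if and only if $d\le2$.*

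Thus the factor $1+ad$ of [13] does not persist at the large deviations scale. Moreover, for $d\ge3$ and compactly supported $K$, the improvement in Theorem 4 requires changing the shape of the kernel.

## 3 Proofs

We describe a nonnegative kernel by the volumes of its level sets. Put $p=1+2/d$. Let $\mathcal V$ be the set of probability densities on $(0,\infty)$ that have bounded support and belong to $L^p$. Nonincreasing elements of $\mathcal V$ are taken right-continuous. For $V\in\mathcal V$ and a positive definite matrix $C$, set
$$
\Lambda_V(t)=t\int_0^\infty e^{tk}V(k)\,dk,\qquad \mathcal C(V)=\{W\in\mathcal V:\ \Lambda_W\le\Lambda_V\text{ on }\mathbb R\},
$$
$$
N(V)=\|V\|_p^{(d+2)/2},\qquad \Delta(C)=\omega(d+2)^{d/2}(\det C)^{1/2}.
$$
For $K\ge0$, let $V_K(k)=\lambda(K>k)$. Fubini's theorem gives $L_K=\Lambda_{V_K}$. Moreover, for $c>0$,
$$
U(k)=cW(ck)\quad\Longrightarrow\quad \Lambda_U(ct)=c\Lambda_W(t),\qquad N(U)=cN(W). \tag{6}
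$$

We first state four auxiliary results.

**Lemma 1 (Signed kernels).** *Suppose $\lambda(K<0)>0$, and let $L$ be $L_K$ or $\tilde L_{a,K}$. Then $L(t)\to+\infty$ as $t\to-\infty$. For every $c>0$ and $\ell\ge2$, there is a kernel $K'$ with arbitrarily prescribed moments of orders $2,\dots,\ell$ such that $L_{K'}(ct)\le cL(t)$ for all $t$.*

**Lemma 2 (Rearrangement).** *If $K\ge0$ is a kernel, then $V_K\in\mathcal V$ and $N(V_K)\le\Delta(C(K))$, with equality if and only if $K$ is elliptical. Conversely, if $U\in\mathcal V$ is nonincreasing and $N(U)=\Delta(C)$, exactly one nonnegative kernel has $V_K=U$ and $C(K)=C$.*

**Proposition 4 (The best competitor).** *Let $V\in\mathcal V$ and let $C$ be positive definite.*

*(i) If $V$ vanishes beyond $M$, so does every element of $\mathcal C(V)$. The set $\mathcal C(V)$ has a unique element $V^\sharp$ of least $L^p$ norm, and $V^\sharp$ is nonincreasing.*

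*(ii) If a kernel $K'$ satisfies $C(K')=C$ and $L_{K'}(ct)\le c\Lambda_V(t)$ for all $t$, then $c\le\Delta(C)/N(V^\sharp)$. For $c=\Delta(C)/N(V^\sharp)$ there is exactly one such kernel, and it is nonnegative.*

**Proposition 5 (Fixed points of $V\mapsto V^\sharp$).** *Let $V\in\mathcal V$ be nonincreasing and positive exactly on $(0,M)$, and put $R=V^{2/d}$. Then $V^\sharp=V$ if and only if $R$ is differentiable on $(0,M)$ with $-R'(k)=\int e^{tk}\mu(dt)$ for some positive measure $\mu$. In that case, for every $U\in\mathcal V$ vanishing beyond $M$,*
$$
\int RW\ \ge\ \int RU\qquad\text{for all }W\in\mathcal C(U). \tag{7}
$$

The results of Section 2 are proved in Sections 3.1 to 3.4. Lemmas 1 and 2 are proved in Section 3.5, and Propositions 4 and 5 in Section 3.6.

### 3.1 Proof of Propositions 1 and 3 and of Theorem 1

Let $L$ be $L_K$ or $\tilde L_{a,K}$. We use only the following properties, which follow directly from the definitions:

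- $L$ is strictly convex and $C^1$, with $L(0)=0$ and $L'(0)=1$. In particular $L(t)\ge t$.
- $L$ and $L'$ grow at most exponentially.
- $L(t)/t\to\infty$ as $t\to+\infty$.

The two estimators can therefore be treated together.

#### 3.1.1 The rate function

Let $I$ be the Legendre transform of $\Psi(u,v)=g(x)\mathbb E_xL(\langle u,Y\rangle+v)$, and set
$$
J(s)=\inf_{t\in\mathbb R}I(st,t),\qquad J^*(s)=\inf_{t\ne0}I(st,t).
$$
Propositions 1 and 2 and Theorems 1 and 3 of [13] state the following, under assumptions weaker than ours. If $\inf_sI(s,0)=I(0,0)$, then $J$ is a rate function, the large deviations upper bound for closed sets holds with $J$, and the lower bound for open sets holds with $J^*$.

By Jensen's inequality,
$$
\Psi(u,v)\ge\Psi(0,\langle u,r(x)\rangle+v),\quad\text{strictly if }u\ne0. \tag{8}
$$
Hence $I(0,0)=-\inf_v\Psi(0,v)\le I(s,0)$ for all $s$, and these results apply.

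Fix $s$ and put $\varphi(u)=\Psi(u,-\langle u,s\rangle)$. For $e\ne0$, the variable $\langle e,Y-s\rangle$ is positive with positive probability. Fatou's lemma then gives $\varphi(\tau e)/\tau\to\infty$ as $\tau\to\infty$. The convex function $\varphi$ therefore attains its minimum at some $u_0$.

By definition of $I$, we have $I(st,t)\ge-\varphi(u_0)$ for all $t$. At $w_0=(u_0,-\langle u_0,s\rangle)$, the equation $\nabla\varphi(u_0)=0$ reads $\nabla\Psi(w_0)=(st_0,t_0)$, with $t_0=\partial_v\Psi(w_0)$. Hence $I(st_0,t_0)=-\varphi(u_0)$.

If $t_0$ were $0$, then $w_0$ would minimize $\Psi$. By (8) we would have $u_0=0$, so $w_0=0$ and $t_0=g(x)>0$, a contradiction. Thus $J(s)=J^*(s)=-\varphi(u_0)$, which is (4). Finally, $\varphi(0)=0$ and $\nabla\varphi(0)=g(x)(r(x)-s)$, so $J(s)>0$ for $s\ne r(x)$. $\blacksquare$

#### 3.1.2 The comparison

Let $L_1,L_2$ be two such functions, with rate functions $J_1,J_2$. If $L_1(ct)\le cL_2(t)$ for all $t$, then (4) gives $J_1\ge cJ_2$.

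Conversely, suppose that $J_1\ge cJ_2$ in every model. Fix $t$ and put $w=L_1'(ct)$. For $\eta\in(0,1)$, let $\xi$ equal $1$ with probability $\eta$ and $-\eta w/(1-\eta)$ otherwise. Let $X$ and $G$ be standard Gaussian vectors in $\mathbb R^d$ and $\mathbb R^q$, with $\xi,X,G$ independent. For $\sigma>0$, the choice $Y=\xi e_1+\sigma G$ defines a model, where $e_1$ is the first basis vector.

Using in turn Jensen's inequality, the bound $L_1(y)\ge y$ and the convexity of $L_1$, we get for all $u$
$$
\mathbb EL_1(\langle u,Y\rangle)\ \ge\ \mathbb EL_1(u_1\xi)\ \ge\ \eta\,[L_1(u_1)-u_1w]\ \ge\ \eta\,[L_1(ct)-ctw].
$$
The inequality $J_1(0)\ge cJ_2(0)$ therefore implies
$$
\eta\,[ctw-L_1(ct)]\ \ge\ -c\,\mathbb EL_2(t\xi+t\sigma G_1).
$$
Letting $\sigma\to0$ and dividing by $\eta$, we obtain
$$
ctw-L_1(ct)\ \ge\ -cL_2(t)-c\,\frac{1-\eta}{\eta}\,L_2\Big(\frac{-t\eta w}{1-\eta}\Big). \tag{9}
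$$
As $\eta\to0$, the right side of (9) tends to $-cL_2(t)+ctw$. Hence $L_1(ct)\le cL_2(t)$. $\blacksquare$

### 3.2 Proof of Theorems 2 and 3

Theorem 3(ii) follows from Lemma 1 and Theorem 1. Since $J_K$ is finite and not identically zero, any kernel with $\gamma(K)>1$ is dominated. In particular, admissible kernels are nonnegative.

Now let $K\ge0$. By Theorem 1 and Proposition 4,
$$
\gamma(K)=\frac{\Delta(C(K))}{N(V_K^\sharp)}, \tag{10}
$$
and this value is attained by a unique kernel $K^\sharp$, which is nonnegative.

If $\gamma(K)=1$, uniqueness shows that $K$ is the only kernel $K'$ with $C(K')=C(K)$ and $J_{K'}\ge J_K$ in every model. So $K$ is admissible.

If $C(K')=C(K)$ and $J_{K'}\ge cJ_{K^\sharp}$ in every model, then $J_{K'}\ge c\gamma(K)J_K$, whence $c\le1$. Thus $\gamma(K^\sharp)=1$ and $K^\sharp$ is admissible. This proves Theorem 3(i).

Finally,
$$
N(V_K^\sharp)\le N(V_K)\le\Delta(C(K)),
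$$
so by (10) the kernel $K$ is admissible exactly when both inequalities are equalities. By Lemma 2, equality in the second means that $K$ is elliptical. In that case $V_K^{2/d}$ is a constant multiple of $\rho$, and by Proposition 5 equality in the first is equivalent to (2). This proves Theorem 2. $\blacksquare$

### 3.3 Proof of Corollary 1 and Proposition 2

#### 3.3.1 Proof of Corollary 1

Condition (2) is unaffected by multiplying $k$ or $\rho$ by a positive constant. In (i), in (ii) and in the Student case, we may therefore take, for $0<k<1$,
$$
\rho(k)=(1-k^{1/\beta})^{2/\alpha},\qquad \rho(k)=(-\log k)^{2/\alpha},\qquad \rho(k)=k^{-1/\beta}-1,
$$
respectively. For the uniform kernel, $\rho$ is constant and $\mu=0$.

*Inadmissible cases.* If (2) holds on $(0,1)$ with $\mu\ne0$, then $-\rho'\ge e^{-T}\mu([-T,T])>0$ for some $T$. But $-\rho'$ tends to $0$ at $k=1$ when $\alpha<2$, and at $k=0$ in case (i) when $\beta<1$. For the truncated Gaussian kernel, $\rho$ is constant near $0$ without being constant. So (2) fails in all these cases.

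*Admissible cases.* Here $\rho$ is a composition of real affine maps, powers with exponent in $(0,1]$, the logarithm and the inversion. Each of these maps either preserves or exchanges the upper and lower half-planes. As $\rho$ decreases, $-\rho$ extends analytically from $(0,1)$ to a map of the upper half-plane into itself. The Nevanlinna representation [4, Chapter II] gives
$$
-\rho'(k)=b+\int_{\mathbb R\setminus(0,1)}\frac{\pi(dy)}{(y-k)^2},
$$
with $b\ge0$ and $\pi$ a positive measure. Now $(y-k)^{-2}=\int_0^\infty\tau e^{-\tau|y-k|}d\tau$, and the sign of $y-k$ does not depend on $k\in(0,1)$. Hence (2) holds. $\blacksquare$

#### 3.3.2 Proof of Proposition 2

By symmetry, assume $s>r(x)$. Put $Q(z)=z^TC^{-1}z$ and $\psi(k)=1-\mathbb E_xe^{k(Y-s)}$. The function $\psi$ is strictly concave, and on $[0,\infty)$ its derivative decreases from $s-r(x)>0$ to $-\infty$. By (4),
$$
J_K(s)=g(x)\max_{u>0}\int\psi(uK(z))\,dz .
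$$

For $\tau>0$, let $k_\tau(z)$ be the unique maximizer over $k\ge0$ of $\psi(k)-\tau(Q(z)-d)k$. It is continuous in $(\tau,z)$ and vanishes exactly when $Q(z)\ge d+\psi'(0)/\tau$. Hence $\tau\mapsto\int(Q-d)k_\tau$ is continuous.

As $\tau\to0$, $k_\tau$ stays bounded on $\{Q\le d\}$ and increases to the positive zero of $\psi'$ on $\{Q>d\}$. The integral then tends to $+\infty$. As $\tau\to\infty$, $k_\tau$ increases to $\infty$ on $\{Q<d\}$ and decreases to $0$ on $\{Q>d\}$. The integral then tends to $-\infty$.

Choose $\tau$ at which the integral vanishes, and set $u_*=\int k_\tau$ and $K_*=k_\tau/u_*$. This kernel is a function of $Q$ and satisfies $\int QK_*=d$, so $C(K_*)=C$. For any $K\ge0$ with $C(K)=C$ and any $u>0$,
$$
\int\psi(uK)=\int\big[\psi(uK)-\tau(Q-d)uK\big]\le\int\big[\psi(k_\tau)-\tau(Q-d)k_\tau\big]=\int\psi(u_*K_*),
$$
with equality only if $uK=k_\tau$ almost everywhere. So $K_*$ is the unique maximizer. Its level sets are given by $\rho(k)=d+\psi'(u_*k)/\tau$, which has the stated derivative and is not affine. $\blacksquare$

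### 3.4 Proof of Theorem 4 and Corollary 2

#### 3.4.1 Proof of Theorem 4

If $\lambda(K<0)>0$, then $\tilde\gamma_a(K)=\infty$ by Lemma 1 and Proposition 3.

Let $K\ge0$, write $V=V_K$, and set
$$
\tilde V(k)=\int_0^1\tau^{-ad}\,V(\tau^{-ad}k)\,d\tau .
$$
This is a probability density with the same support as $V$, and $\Lambda_{\tilde V}=\tilde L_{a,K}$. As in the classical proof of Hardy's inequality [8, Chapter IX], Minkowski's inequality gives
$$
\|\tilde V\|_p\le\|V\|_p\int_0^1\tau^{-ad(1-1/p)}d\tau=\frac{\|V\|_p}{1-2a/p}. \tag{11}
$$
So $\tilde V\in\mathcal V$. By Propositions 3 and 4,
$$
\tilde\gamma_a(K)=(1-2a)^{-d/2}\,\frac{\Delta(C(K))}{N(\tilde V^\sharp)}, \tag{12}
$$
and this value is attained by a unique kernel. That kernel is admissible, by the argument used for $K^\sharp$ in Section 3.2.

Lemma 2 and (11) give
$$
N(\tilde V^\sharp)\le N(\tilde V)\le(1-2a/p)^{-(d+2)/2}\Delta(C(K)).
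$$
Since $2a/p=2ad/(d+2)$, we get $\tilde\gamma_a(K)\ge c_{a,d}$. Bernoulli's inequality $(1-2a/p)^p>1-2a$ shows that $c_{a,d}>1$.

To prove sharpness, take $0<\theta<1/p$ and $V(k)=(1-\theta)k^{-\theta}$ on $(0,1)$. By Lemma 2, $V=V_K$ for a kernel $K$ with $\Delta(C(K))=N(V)$. The function $R=V^{2/d}$ is a multiple of $k^{-2\theta/d}$, so $-R'$ is a positive multiple of $\int_0^\infty t^{2\theta/d}e^{-tk}dt$.

Hölder's inequality and (7), applied with $U=\tilde V$, yield
$$
\|V\|_p^{p-1}\|\tilde V^\sharp\|_p\ \ge\ \int R\tilde V^\sharp\ \ge\ \int R\tilde V=\int_0^1\!\!\int_0^1R(\tau^{ad}k)V(k)\,dk\,d\tau=\frac{\|V\|_p^p}{1-2a\theta}.
$$
By (12), $\tilde\gamma_a(K)\le(1-2a)^{-d/2}(1-2a\theta)^{(d+2)/2}$. This bound tends to $c_{a,d}$ as $\theta\uparrow1/p$. $\blacksquare$

#### 3.4.2 Proof of Corollary 2

(i) By convexity, $\tau^{-ad}L_K(\tau^{ad}t)\le L_K(t)$ for $0<\tau\le1$. Hence $\tilde J_{a,K}\ge J_K$. By (4), for all $u$ and $\tau$,
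$$
-g(x)\,\mathbb E_xL_K(\tau^{ad}\langle u,Y-s\rangle)\le J_K(s).
$$
Integrating against $\tau^{-ad}d\tau$ gives the upper bound.

As $t\to\infty$, both $t^{-1}\log L_K(t)$ and $t^{-1}\log\tilde L_{a,K}(t)$ tend to $\|K\|_\infty$, the right endpoint of the supports of $V_K$ and $\tilde V$. So $\tilde L_{a,K}(ct)\le cL_K(t)$ fails for large $t$ if $c>1$, and Proposition 3 gives the last assertion of (i).

(ii) Put $b=(1-2a)^{-d/2}$. Then $L_{K_a}(t)=bL_K(t/b)$ and $J_{K_a}=bJ_K$. By Bernoulli's inequality, $b\ge1/(1-ad)$ if and only if $d\le2$. Sufficiency now follows from (i).

Conversely, if $J_{K_a}\ge\tilde J_{a,K}$ in every model, then $L_{K_a}\le\tilde L_{a,K}$. Letting $t\to-\infty$ gives $b\,\lambda(K>0)\ge\lambda(K>0)/(1-ad)$, so $d\le2$. $\blacksquare$

### 3.5 Proof of Lemmas 1 and 2

#### 3.5.1 Proof of Lemma 1

Choose $\varepsilon>0$ such that $\{K>\varepsilon\}$ and $\{K<-\varepsilon\}$ both have measure at least $\varepsilon$. Then
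$$
L_K(t)-t=\int(e^{tK}-1-tK)\ge2\varepsilon(\cosh\varepsilon t-1).
$$
Keeping only $\tau\in[1/2,1]$ in the definition of $\tilde L_{a,K}$, we also get $\tilde L_{a,K}(t)-t\ge\varepsilon(\cosh(\varepsilon t/2)-1)$. In both cases there are $\alpha,\beta>0$ such that
$$
L(t)-t\ge\beta t^2e^{\alpha|t|}\qquad\text{for all }t .
$$
This proves the first assertion.

For any kernel $K'$, Taylor's formula gives
$$
L_{K'}(ct)-ct\le\tfrac12c^2t^2\,\|K'\|_2^2\,e^{c|t|\,\|K'\|_\infty}.
$$
It thus suffices to find $K'$ with the prescribed moments such that $\|K'\|_\infty\le\alpha/c$ and $\|K'\|_2^2\le2\beta/c$.

Let $b_j$, for multi-indices $|j|\le\ell$, be the prescribed moments, with $b_0=1$ and $b_j=0$ for $|j|=1$. Since monomials are linearly independent, there are continuous compactly supported functions $P_j$ with $\int z^iP_j=\delta_{ij}$ for $|i|,|j|\le\ell$. The kernel
$$
K'(z)=\sum_{|j|\le\ell}b_j\,T^{-d-|j|}P_j(z/T)
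$$
has the moments $b_j$, and both of its norms tend to $0$ as $T\to\infty$. $\blacksquare$

#### 3.5.2 Proof of Lemma 2

After a linear change of variables with determinant one, we may assume that $C(K)=D\cdot\mathrm{Id}$. Among sets of volume $v$, the integral of $\|z\|^2$ is minimized by the centred ball, and only by it up to null sets. The minimum is $\frac d{d+2}\omega^{-2/d}v^p$. Hence
$$
dD=\int_0^\infty\!\!\int_{\{K>k\}}\|z\|^2\,dz\,dk\ \ge\ \frac d{d+2}\,\omega^{-2/d}\int_0^\infty V_K^p(k)\,dk,
$$
which is the inequality $N(V_K)\le\Delta(C(K))$. Equality holds exactly when almost every level set is a centred ball. Every level set is then a centred ball, since $\{K>k\}=\bigcup_j\{K>k_j\}$ whenever $k_j\downarrow k$.

For the converse, put $v(z)=\omega(\det C)^{1/2}(z^TC^{-1}z)^{d/2}$ and
$$
K(z)=\lambda\{k>0:\ U(k)>v(z)\}.
$$
Then $\{K>k\}=\{v<U(k)\}$ is an ellipsoid of volume $U(k)$. The function $K$ is bounded, even, at most $1/v$, and has integral $1$. Its second moments are finite because $U\in L^p$. So $K$ is a kernel with $V_K=U$.

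By symmetry $C(K)$ is a multiple of $C$, so $K$ is elliptical. The equality case gives $\Delta(C(K))=N(U)=\Delta(C)$, whence $C(K)=C$. Any other nonnegative kernel with these data is also elliptical by the equality case, and so has the same level sets. $\blacksquare$

### 3.6 Proof of Propositions 4 and 5

#### 3.6.1 Proof of Proposition 4

(i) If $W\in\mathcal C(V)$, then $\int e^{tk}W(k)\,dk\le e^{tM}$ for all $t>0$, so $W$ vanishes beyond $M$. Thus $\mathcal C(V)$ is a nonempty closed convex subset of the uniformly convex space $L^p(0,M)$. It has a unique element $V^\sharp$ of least norm.

Let $W$ be the nonincreasing rearrangement of $V^\sharp$. It has the same norm, and $\int_0^kW\ge\int_0^kV^\sharp$ for all $k$. The function $k\mapsto te^{tk}$ is nondecreasing for either sign of $t$, so $\Lambda_W\le\Lambda_{V^\sharp}$. Hence $W\in\mathcal C(V)$, and $W=V^\sharp$ by uniqueness.

(ii) For $t<0$ we have $L_{K'}(ct)\le c\Lambda_V(t)<0$, so $K'\ge0$ by Lemma 1. Define $W$ by $V_{K'}(k)=cW(ck)$. By (6), $W\in\mathcal C(V)$. Lemma 2 then gives
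$$
cN(V^\sharp)\le cN(W)=N(V_{K'})\le\Delta(C).
$$
If $c=\Delta(C)/N(V^\sharp)$, this forces $W=V^\sharp$, that is, $V_{K'}(k)=cV^\sharp(ck)$. By Lemma 2, exactly one nonnegative kernel with matrix $C$ has this function $V_{K'}$. By (6), it satisfies the required inequality. $\blacksquare$

#### 3.6.2 Proof of Proposition 5

*Sufficiency.* The argument is modelled on the admissibility of Bayes rules, with $\mu$ in the role of the prior. Put $k_0=M/2$ and $e_t(k)=\int_{k_0}^ke^{ty}dy$. Then
$$
R(k_0)-R(k)=\int e_t(k)\,\mu(dt),\qquad 0<k<M.
$$
Let $U$ and $W$ be as in (7). Both vanish beyond $M$. The sign of $e_t(k)$ does not depend on $t$, so
$$
\int_0^M\!\!\int|e_t(k)|\,\mu(dt)\,(U+W)(k)\,dk=\int_0^M|R(k_0)-R|\,(U+W).
$$
This is finite by Hölder's inequality, because $R=V^{p-1}\in L^{p/(p-1)}$. Since $\int U=\int W$, Fubini's theorem gives
$$
\int R\,(W-U)=\int\Big[\int_0^Me_t(k)\,(U-W)(k)\,dk\Big]\mu(dt).
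$$
For $t\ne0$, the bracket equals $(\Lambda_U(t)-\Lambda_W(t))/t^2\ge0$. By continuity it is also nonnegative at $t=0$. This proves (7).

Taking $U=V$, we get $\|V\|_p^p\le\int RW\le\|V\|_p^{p-1}\|W\|_p$ for every $W\in\mathcal C(V)$. Hence $V^\sharp=V$.

*Necessity.* We use the theorem of Bernstein [2] and Widder [14] on exponentially convex functions (see also [1, Chapter 5]). It states that if $F$ is continuous on an open interval and all the matrices $\big(F(\frac{k_i+k_j}2)\big)_{i,j}$, with the $k_i$ in that interval, are positive semidefinite, then $F(k)=\int e^{tk}\mu(dt)$ on the interval for some positive measure $\mu$ on $\mathbb R$.

Suppose $V^\sharp=V$, and let $\nu=-dR$, a positive Radon measure on $(0,M)$. Take a real function $\psi\in C_c^\infty(0,M/2)$ and put $\phi=\psi*\psi\in C_c^\infty(0,M)$. On the support of $\phi$, the function $V$ is bounded and bounded away from $0$. So $W_\varepsilon=V+\varepsilon\phi'$ belongs to $\mathcal V$ for small $\varepsilon>0$. Integration by parts gives
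$$
\Lambda_{W_\varepsilon}(t)-\Lambda_V(t)=-\varepsilon t^2\Big(\int e^{tk}\psi(k)\,dk\Big)^2\le0 .
$$
Thus $W_\varepsilon\in\mathcal C(V)$, and the right derivative of $\int W_\varepsilon^p$ at $\varepsilon=0$ is nonnegative. This derivative is $p\int R\phi'=p\int\phi\,d\nu$. Therefore
$$
\int\psi*\psi\,d\nu\ge0\qquad\text{for all real }\psi\in C_c^\infty(0,M/2). \tag{13}
$$

Let $\chi_\delta$ be a smooth probability density with support in $(-\delta/2,\delta/2)$, and set
$$
F_\delta(k)=\int(\chi_\delta*\chi_\delta)(y-k)\,\nu(dy),\qquad \delta<k<M-\delta .
$$
For points $k_i$ in this interval and real numbers $a_i$, apply (13) to $\psi=\sum_ia_i\chi_\delta(\cdot-k_i/2)$. This gives
$$
\sum_{i,j}a_ia_j\,F_\delta\Big(\frac{k_i+k_j}2\Big)\ge0. \tag{14}
$$
With two points and $(a_1,a_2)=(1,-1)$, (14) shows that the smooth function $F_\delta$ is convex.

As $\delta\to0$, $F_\delta$ converges to $\nu$ in the sense of distributions. So $\nu$ has a nonnegative second derivative, and hence a convex, and therefore continuous, density $F$ on $(0,M)$. It follows that $R$ is $C^1$ with $-R'=F$, and that $F_\delta\to F$ pointwise. Thus $F$ also satisfies (14), and the Bernstein–Widder theorem provides the measure $\mu$. $\blacksquare$
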